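# Averaging two ordinary refits gives fast rates for arbitrary model classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online prediction when the only tool is a batch routine that fits one model to a set of examples. If the model class is misspecified, predicting with the latest fit, or with a fit drawn from a pool, can incur regret of order $\sqrt T$. We prove that averaging the predictions of the last two fits removes this obstacle for every model class and every bounded exp-concave loss. On randomly ordered data, $\log_2T$ fits give polylogarithmic regret for parametric classes and the minimax regret $T^{p/(2+p)}$ for classes with entropy exponent $p<2$. In the batch setting, two fits attain the optimal rate of model aggregation in expectation, and $O(1/\delta)$ fits attain it with confidence $1-\delta$. If the distribution drifts by a total Hellinger distance $V$, a weighted majority of such averages has dynamic regret $\tilde O(1+T^{1/3}V^{2/3})$ for parametric classes, with optimal exponents. The routine never receives weights, perturbations or artificial labels.

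## 1. Introduction

The weighted majority algorithm of Littlestone and Warmuth [2] predicts by consulting a pool of models. Dinh, Bae, Park and Bae [1] used it to make a batch learner work online, in order to screen crowdsourced product ideas. Their algorithm draws a logistic model from a bounded pool. After a mistake, it fits a new model to all observed data and adds it to the pool if there is room.

Their regret analysis compares the algorithm only with its own pool, and in their experiments batch logistic regression was more accurate (0.74 against 0.67). Two questions therefore remain. Can a small pool of ordinary refits compete with the best model of the whole class? Can it follow a decision maker whose behavior changes?

We answer both questions for arbitrary classes, which need not be convex or contain the true distribution. The idea is that a refit performs badly only when refits disagree. Disagreement costs a small multiple of the squared distance between two fits, while averaging them gains a larger multiple of that same distance. There are three contributions.

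- First, a pool holding only the last two refits attains fast regret against the best model in hindsight, on any data set presented in random order (Theorem 1).
- Second, ordinary fits attain the optimal rate of model aggregation, in expectation and with high probability (Theorem 2).
- Third, a weighted majority over $O(\log^2T)$ stored fits tracks a drifting distribution at the optimal polynomial rate (Theorem 3).

Section 2 reviews earlier work, and Section 3 gives the algorithms and theorems. Section 4 evaluates the bounds, and Section 5 concludes. All proofs are in the Appendix.

## 2. Related work

### 2.1 Aggregation and ensembles

For squared loss, $M$ models and $n$ examples, the optimal excess risk has order $(\log M)/n$ [3]. A rule that selects one model cannot beat order $n^{-1/2}$ [4]. Known optimal rules use exponential weights over the class [4], optimize over segments joining its members [5, 6, 7], examine its near-minimizers [8, 9], or construct a cover [10]. Each needs more than an ordinary fit. Under logarithmic loss, for example, optimizing over segments is a mixture likelihood problem. Our complexity measure is a version of the offset Rademacher complexity of Liang, Rakhlin and Sridharan [6].

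That ensembles profit from disagreement goes back to Krogh and Vedelsby [11] and Breiman [12]. Marsden, Duchi and Valiant [13] experiment with a heuristic mixture of fitted models under misspecification. In realizable classification, a majority of three fits is optimal [14, 15]. Our results are a counterpart for curved losses without realizability. To our knowledge, it was not known that the natural disagreement between refits always suffices for fast rates.

### 2.2 Online learning and drift

Online logistic regression with one parameter vector per round has polynomial regret when the permitted norm is large [16]. Improper methods obtain logarithmic regret with a dependence on the norm [17, 18, 19]. Norm-free bounds use sequential covers [20], or advance knowledge of the features and worst-case time exponential in the dimension [21]. Perturbed fits give regret $\tilde O(\sqrt T)$ for classification with adversarial labels [22].

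Under drift, the rate $T^{1/3}V^{2/3}$ is known for convex classes with curvature, with other measures of drift [23, 24]. Table 1 summarizes the comparison. Several of its entries allow adversarial data, which we do not.

Table 1. Comparison with earlier methods

| Method | Class | Access to the class | Guarantee |
|---|---|---|---|
| Sampling from refits [1] | Logistic | Ordinary fits | Relative to its own pool |
| Aggregation [4–10] | Arbitrary | Enumeration, mixtures or covers | Fast batch rate |
| Improper logistic regression [17–19, 21] | Logistic | Special-purpose | Logarithmic regret |
| Perturbed leader [22] | Finite, binary | Perturbed fits | Regret $\tilde O(\sqrt T)$ |
| This paper | Arbitrary | Ordinary fits | Fast batch, online and drift rates |

## 3. Prediction from a pool of refits

### 3.1 Setting

In round $t=1,\dots,T$, where $T\ge2$, the learner sees features $x_t$ and predicts $a_t$ in a convex set $\mathcal A$. It then sees the label $y_t$. Write $z_t=(x_t,y_t)$, and write $Qu$ for the mean of $u$ under a law $Q$. The letter $C$ denotes absolute constants. All suprema and fits are assumed measurable.

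**Definition 1 (Loss and models)**

The loss $\ell(a,y)$ lies in $[0,b]$ and is $\eta$-exp-concave, meaning that $e^{-\eta\ell(a,y)}$ is concave in $a$. Put
$$\kappa=8/\eta+4b.$$
The class $F$ is any nonempty set of maps from features to $\mathcal A$. We write $\ell_f(z)=\ell(f(x),y)$ and $f\oplus g=(f+g)/2$. This averages predictions, not parameters.

**Definition 2 (Fit)**

The batch routine uses a real-valued training loss $\tilde\ell_f\ge\ell_f$. A *fit* on a set $A$ of rounds is any $g\in F$ with
$$\sum_{t\in A}\tilde\ell_g(z_t)\le\inf_{f\in F}\sum_{t\in A}\tilde\ell_f(z_t)+\kappa .$$
It may be any function of the sequence $(z_t)_{t\in A}$ and of independent random bits. Put $R(Q)=\inf_fQ\tilde\ell_f$.

The basic case is $\tilde\ell=\ell$. Allowing a larger training loss will cover maximum likelihood with unbounded parameters.

**Definition 3 (Complexity)**

Let $\mathcal D=\{(\ell_f-\ell_g)/\kappa:f,g\in F\}$, and let $\sigma_i$ be independent uniform signs. Define
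$$\Gamma(n)=1+\sup_{m\le n}\ \sup_{z_1,\dots,z_m}\mathbb E\sup_{\Delta\in\mathcal D}\sum_{i=1}^m\Big[\sigma_i\Delta(z_i)-\frac{\Delta(z_i)^2}{200}\Big],
\qquad \Lambda(T)=\sum_{k=0}^{\lfloor\log_2T\rfloor}\Gamma(2^k).$$

The function $\Gamma$ is nondecreasing and subadditive. None of the algorithms needs to know it.

**Lemma 1** For all $f,g\in F$,
$$\ell_{f\oplus g}\le\frac{\ell_f+\ell_g}{2}-\frac{(\ell_f-\ell_g)^2}{\kappa}.\tag{3.1}$$

As an example (Ex1), let $F$ consist of the constant probabilities $1/4$ and $3/4$, with logarithmic loss and fair coin labels. Either model loses $0.837$ per round on average, and the better one in hindsight leads by order $\sqrt T$. When two fits disagree, their average loses only $0.693$ per round.

### 3.2 Stable decision behavior

Suppose that an arbitrary fixed list of $T$ examples arrives in uniformly random order, as in the experiments of [1]. This includes i.i.d. data, by conditioning on the unordered sample. The regret is
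$$\Re=\sum_{t=1}^T\ell(a_t,y_t)-\inf_{f\in F}\sum_{t=1}^T\tilde\ell_f(z_t).$$

---
**Algorithm 1** AverageLastTwo

**Input**: a partition of the rounds into consecutive blocks $B_1,\dots,B_J$

1. Let $g_{-1}=g_0$ be any fixed model.
2. **FOR** $j=1$ **TO** $J$: predict with $g_{j-2}\oplus g_{j-1}$ throughout $B_j$, then let $g_j$ be a fit on all examples seen so far.

---

The *doubling schedule* has block lengths $1,2,4,\dots$, cut off at round $T$. It requires no knowledge of $T$.

A *tapered schedule* has block lengths that are powers of two. They begin and end at 1, change by a factor of at most 2 between neighbors, and take each value at most five times. To construct one, take the longest sequence $1,2,\dots,2^K,2^K,\dots,2,1$ whose sum is at most $T$. The remainder is less than $2^{K+2}$. Write it as at most three copies of $2^K$ plus distinct smaller powers, and insert each next to an equal length.

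**Theorem 1** For every class and every list in random order, Algorithm 1 satisfies the following.

(a) With the doubling schedule, its predictions use $\lfloor\log_2T\rfloor$ fits, and
$$\mathbb E\,\Re\le C\kappa\,\Lambda(T).$$

(b) With a tapered schedule and $\tilde\ell=\ell$, with probability at least $1-\delta$,
$$\Re\le C\kappa\big(\Lambda(T)+\ln T\,\ln(1/\delta)\big).$$

Ties may be broken arbitrarily, and each fit may be started from the previous one.

### 3.3 Prediction from a fixed sample

For high confidence we select two fits from a larger pool. The rule below is in the spirit of [8, 9], but it inspects only the pool and never the class.

---
**Algorithm 2** SelectPair

**Input**: a finite pool of models and a set $A$ of rounds

1. Let $h$ minimize $\sum_{t\in A}\ell_h(z_t)$ over the pool.
2. For each $g$ in the pool, let $v(g)$ and $u(g)$ be the averages over $A$ of $(\ell_g-\ell_h)/\kappa$ and of its square.
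3. Let $h'$ maximize $u(g)$ subject to $v(g)\le u(g)/2$.
4. **RETURN** $h\oplus h'$.

---

**Theorem 2** Let $z_1,\dots,z_T$ be i.i.d. with an arbitrary law $Q$.

(a) If $g,g'$ are fits on two disjoint fixed sets of $\lfloor T/2\rfloor$ rounds, then
$$\mathbb E\,Q\ell_{g\oplus g'}\le R(Q)+C\kappa\,\frac{\Gamma(T)}{T}.$$

(b) For each $\delta\in(0,1)$ there are $O(1/\delta)$ sets of rounds, depending only on $T$ and $\delta$, with the following property. Apply Algorithm 2 to their fits, with $A$ the first set. With probability at least $1-\delta$, its output $\hat f$ satisfies
$$Q\ell_{\hat f}\le R(Q)+C\kappa\,\frac{\Gamma(T)+\ln(1/\delta)}{T}.$$

The predictor in (a) does not satisfy (b). If the coin in Ex1 has bias $T^{-1/2}$, both fits are the worse model with constant probability.

### 3.4 Changing decision behavior

Now let the examples be independent, with arbitrary laws $P_1,\dots,P_T$.

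**Definition 4 (Drift and dynamic regret)**

With $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, put
$$V=\sum_{t<T}H(P_t,P_{t+1}),\qquad \Re_{\rm dyn}=\sum_{t=1}^T\big[\mathbb E\,\ell(a_t,y_t)-R(P_t)\big].$$

The benchmark is the best model for each round separately. In a nonconvex class it can jump at every round, even when $V$ is small.

---
**Algorithm 3** WeightedMajorityOfPairs

Put $L=5000+\lceil400\ln T\rceil$ and $N=1+\lfloor\log_2T\rfloor$. Give each level $k=0,\dots,N-1$ weight $1/N$. Level $k$ cuts time into windows of length $2^k$ and computes one fit on each completed window. In every round:

1. Each level applies Algorithm 2 to its last $2L$ fits, with $A$ its latest completed window. Until it has $2L$ fits, it uses any fixed model.
2. Predict the weighted average of the levels' predictions.
3. Multiply each weight by $e^{-\eta\cdot(\text{loss of that level})}$ and normalize.
4. Replace each weight $w$ by $(1-1/T)w+1/(NT)$.

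---

The weight update is the fixed-share rule of Herbster and Warmuth [25]. The algorithm stores $O(\log^2T)$ fits, and its training sets have total size $O(T\log T)$.

**Theorem 3** Without knowing $V$, Algorithm 3 satisfies
$$\Re_{\rm dyn}\le C\kappa\,\big(1+T^{1/3}V^{2/3}\big)\big(\Lambda(T)+\ln^2T\big)\ln T .$$

## 4. Rates and lower bounds

### 4.1 Rates for particular classes

The following complexity estimates are standard.

**Proposition 1**

(a) If $|F|=M\ge2$, then $\Gamma(n)=O(\log M)$.

(b) Suppose that on every sample the class $\{\ell_f/\kappa\}$ has empirical $L_2$ entropy $O(r^{-p})$ at radius $r$, uniformly in the sample. Then $\Gamma(n)=O(n^{p/(2+p)})$ for $0<p<2$, and $\Gamma(n)=O(n^{1-1/p})$ for $p>2$.

(c) If the models are indexed by $\beta\in\mathbb R^d$ and each example's loss is a monotone function of $\beta^\top x$, then $\Gamma(n)=O(d\log(2n))$.

Squared loss on $[0,1]$ has $\eta=1/2$ and $\kappa=20$.

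For logistic regression, let $q_\beta(y\mid x)$ be the logistic model with unrestricted $\beta\in\mathbb R^d$. Use logarithmic loss on $\mathcal A=[\frac1{2T},1-\frac1{2T}]$, and set
$$f_\beta(x)=(1-1/T)\,q_\beta(1\mid x)+\frac1{2T},\qquad \tilde\ell_\beta(z)=-\ln q_\beta(y\mid x)-\ln(1-1/T).$$
Then $\tilde\ell\ge\ell$, $\eta=1$ and $\kappa=8+4\ln(2T)$. A fit is an approximate solution of the usual convex likelihood problem, and it exists even on separable data. The constant in $\tilde\ell$ totals at most 2 over all rounds, so our bounds hold against the unsmoothed logistic models.

Table 2. Orders of the bounds

| Class and loss | Regret, Theorem 1(a) | Excess risk, Theorem 2(a) |
|---|---|---|
| $M$ models, squared | $\log M\log T$ | $(\log M)/T$ |
| Entropy exponent $p<2$, squared | $T^{p/(2+p)}$ | $T^{-2/(2+p)}$ |
| Entropy exponent $p>2$, squared | $T^{1-1/p}$ | $T^{-1/p}$ |
| Logistic, no bound on $\beta$ or $x$ | $d\log^3T$ | $(d\log^2T)/T$ |

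The excess risks in the first two rows are minimax optimal [3, 10]. So is the regret in the second row, since averaging an online learner's predictors turns regret $r$ into excess risk $r/T$. The third row matches the upper bound of [10]. For logistic regression under drift, Theorem 3 gives $O(d(1+T^{1/3}V^{2/3})\log^4T)$.

### 4.2 Comparison with sampling

A *sampling rule* is any learner that predicts with one, possibly random, member of $F$ in each round. The algorithm of [1] has this form. The next bounds use standard constructions (compare [4, 26]).

**Proposition 2** Consider binary labels, no features and logarithmic loss, and let $T^{-1/2}\le V_0\le T$.

(a) For the class in Ex1, every sampling rule has $\mathbb E\,\Re=\Omega(\sqrt T)$ on some list. It also has $\Re_{\rm dyn}=\Omega(T^{2/3}V_0^{1/3})$ on some sequence of laws with $V\le V_0$.

(b) For $F=[1/4,3/4]$, every learner has $\Re_{\rm dyn}=\Omega(T^{1/3}V_0^{2/3})$ on some sequence of laws with $V\le V_0$.

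Thus no pool size or weight update lets a sampling rule match Theorems 1 and 3. The exponents in Theorem 3 cannot be improved by any method.

## 5. Conclusions and future work

Ordinary refits suffice for fast learning in an arbitrary misspecified class, provided that their predictions are averaged. Under stable behavior, a pool of two is enough. Under drift, weighted majority is needed only to choose a time scale.

The results require a curved loss and do not cover the number of classification mistakes. The constants are large, and we report no experiments. We do not claim that the logarithmic factors for logistic regression, or the dependence on $\Gamma$ in Theorem 3, are optimal. It remains to determine the fewest fits needed in Theorem 2(b), and whether Theorem 1 holds when refits are triggered by mistakes, as in [1].

# Appendix

We use three published inequalities. Here $\sigma$ is a vector of independent uniform signs.

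- **Contraction [27].** If $\varphi$ is 1-Lipschitz and $u_1,\dots,u_n,v$ are bounded functions on an index set, then $\mathbb E\sup[\sum_i\sigma_i\varphi(u_i)+v]\le\mathbb E\sup[\sum_i\sigma_iu_i+v]$.
- **Maurey's inequality [28].** For convex $\psi:\mathbb R^n\to\mathbb R$,
$$\mathbb E\exp\Big(\inf_\xi\big[\psi(\xi)+\|\sigma-\xi\|^2/16\big]\Big)\le\big(\mathbb Ee^{-\psi(\sigma)}\big)^{-1}\le e^{\mathbb E\psi(\sigma)}.$$
- **Feige's inequality [29].** If $X$ is a sum of independent nonnegative variables, each with mean at most 1, then $\Pr(X<\mathbb EX+1)\ge1/13$.

We also use that total variation is at most $H$, and that $H^2$ is subadditive over product measures.

**Proof of Lemma 1**

Put $s=|\ell_f-\ell_g|\le b$. Exp-concavity gives
$$\ell_{f\oplus g}\le\tfrac12(\ell_f+\ell_g)-\eta^{-1}\ln\cosh(\eta s/2).$$
For $u\ge0$, the inequality $e^{2u}\ge1+2u$ gives $\tanh u\ge u/(1+u)$. Integrating gives $\ln\cosh u\ge u^2/(2+2u)$. The subtracted term is therefore at least $s^2/(8/\eta+4s)\ge s^2/\kappa$. ∎

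From here through the proof of Proposition 1, divide both losses by $\kappa$ and condition on the routine's random bits. Then $0\le\ell\le1/4$, fits have tolerance 1, and (3.1) holds with $\kappa=1$. Write $\sum_Au=\sum_{t\in A}u(z_t)$ and put $\varepsilon=1/12$.

Given a reference law $Q$ and a set $A$ of $n$ rounds, let $D(A)$ be the least $D\ge0$ such that, for all $\Delta\in\mathcal D$,
$$\Big|\sum\nolimits_A\Delta-nQ\Delta\Big|\le\varepsilon nQ\Delta^2+D,\qquad
\Big|\sum\nolimits_A\Delta^2-nQ\Delta^2\Big|\le\varepsilon nQ\Delta^2+D.\tag{A.1}$$
Since these bounds are uniform, they apply to differences of data-dependent models.

**Lemma 2** Let $A$ be a fixed set of $n$ rounds. Consider either of two cases:

1. The examples are independent with laws $P_t$, and $\chi=\sum_{t\in A}H^2(P_t,Q)$.
2. The examples come from a list in random order, $Q$ is its empirical law, and $\chi=0$.

Then, with $C_0=6400$,
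$$\mathbb E\,e^{D(A)/C_0}\le e^{\Gamma(n)+\chi}.$$
In particular, $\mathbb ED(A)\le C_0(\Gamma(n)+\chi)$.

**Proof of Lemma 2**

Put $\alpha=1/200$, $c=2\alpha$ and $\lambda=\alpha/4$. Let $\varphi(s)$ be one of $s$, $s^2$, $-s^2$. On $[-1/4,1/4]$ it is 1-Lipschitz and $|\varphi(s)|\le|s|$. For fixed examples, define the convex function
$$W_\alpha(\xi)=\sup_\Delta\sum_{t\in A}\big[\xi_t\varphi(\Delta(z_t))-\alpha\Delta(z_t)^2\big],$$
and define $W_c$ in the same way. Contraction gives $\mathbb EW_\alpha(\sigma)\le\Gamma(n)-1$. Since $r\varphi(s)-\alpha s^2\le r^2/(4\alpha)$, we have
$$W_c(\sigma)\le W_\alpha(\xi)+\|\sigma-\xi\|^2/(4\alpha)\quad\text{for all }\xi.$$
Maurey's inequality with $\psi=\lambda W_\alpha$ now yields
$$\mathbb E_\sigma e^{\lambda W_c(\sigma)}\le e^{\lambda(\Gamma(n)-1)}.\tag{A.2}$$

In case 1, let
$$Y_\varphi=\sup_\Delta\sum_{t\in A}\big[\varphi(\Delta(z_t))-P_t\varphi(\Delta)-c\Delta(z_t)^2-cP_t\Delta^2\big].$$
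By Jensen's inequality, replacing the expectations by values at an independent copy $z'$ can only increase $\mathbb Ee^{\lambda Y_\varphi/2}$. Swapping $z_t$ and $z'_t$ at random inserts signs in front of the $\varphi$ terms and preserves the quadratic terms. The resulting supremum is at most $W_c(\sigma;z)+W_c(-\sigma;z')$. Cauchy–Schwarz and (A.2) give
$$\mathbb Ee^{\lambda Y_\varphi/2}\le e^{\lambda(\Gamma(n)-1)}.\tag{A.3}$$

In case 2, (A.3) holds with $P_t=Q$, by Hoeffding's comparison argument [30]. Draw $n$ list indices with replacement, and enlarge the set of drawn indices uniformly to a set of size $n$. This set is uniform, and given it, the expected vector of counts is its indicator. As $e^{\lambda Y_\varphi/2}$ is convex in the counts, Jensen's inequality applies.

Let $Y\ge0$ be the largest of the three $Y_\varphi$. Put $U=\sum_A\Delta^2$ and $\bar U=\sum_{t\in A}P_t\Delta^2$. From $U-\bar U\le c(U+\bar U)+Y$ we get $U\le2\bar U+2Y$. Since $\mathcal D=-\mathcal D$, it follows that
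$$\Big|\sum\nolimits_A\varphi(\Delta)-\sum_{t\in A}P_t\varphi(\Delta)\Big|\le3c\bar U+2Y.\tag{A.4}$$

It remains to replace $P_t$ by $Q$. With $H_t=H(P_t,Q)$, the triangle inequality in $L_2$ gives $\sqrt{P_t\Delta^2}\le\sqrt{Q\Delta^2}+H_t/4$. Hence $\bar U\le2nQ\Delta^2+\chi/8$. By Cauchy–Schwarz,
$$|P_t\varphi(\Delta)-Q\varphi(\Delta)|\le H_t\big(\sqrt{P_t\Delta^2}+\sqrt{Q\Delta^2}\big)\le cQ\Delta^2+(1/c+1/4)H_t^2 .$$
Combining these with (A.4) and $7c\le\varepsilon$ gives $D(A)\le2Y+101\chi$. Finally, $1/C_0=\lambda/8$, so (A.3) gives
$$\mathbb Ee^{D(A)/C_0}\le e^{\chi}\big(\mathbb Ee^{\lambda Y/2}\big)^{1/2}\le\sqrt3\,e^{\chi+\lambda(\Gamma(n)-1)/2}\le e^{\Gamma(n)+\chi}.\qquad∎$$

**Proof of Theorem 1**

Let $Q$ be the empirical law of the list. Put
$$n_j=|B_j|,\quad S_j=B_1\cup\dots\cup B_j,\quad t_j=|S_j|,\quad\Delta_j=\ell_{g_{j-1}}-\ell_{g_j},\quad\gamma_j=Q\Delta_j^2.$$
For every $f\in F$, the "be the leader" argument [31] gives
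$$\sum_{i\le j}\sum\nolimits_{B_i}\ell_{g_i}\le\sum\nolimits_{S_j}\tilde\ell_{g_j}+\sum_{i=2}^j\sum\nolimits_{S_{i-1}}(\tilde\ell_{g_{i-1}}-\tilde\ell_{g_i})\le\sum\nolimits_{S_j}\tilde\ell_f+j.\tag{A.5}$$
The first step uses $\ell\le\tilde\ell$ and telescoping. The second uses Definition 2.

*Part (a).* Fix $f$, put $r^*=Q\tilde\ell_f$, and set $n_{J+1}=0$. For $0\le j<J$, let $r_j=\mathbb E\ell_{g_j}(z_t)$ for a round $t>t_j$, where $t_0=0$. By exchangeability, this does not depend on $t$. For $j\ge1$, let $s_j=n_j^{-1}\mathbb E\sum_{B_j}\ell_{g_j}$.

The fit $g_j$ is used with total weight $w_j=(n_{j+1}+n_{j+2})/2$, and the initial model with total weight at most 2. Thus (3.1) gives
$$\mathbb E\sum_t\ell(a_t,y_t)-Tr^*\le\frac12+\sum_{j=1}^{J-1}w_j(s_j-r^*)+\sum_{j=1}^{J-1}\Big[w_j(r_j-s_j)-\mathbb E\sum\nolimits_{B_{j+1}}\Delta_j^2\Big].\tag{A.6}$$

For the first sum, (A.5) gives $\sum_{i\le j}n_i(s_i-r^*)\le j$. The ratio $w_j/n_j$ equals 3 for $j\le J-3$, lies in $(1,3]$ for $j=J-2$, and lies in $(0,1]$ for $j=J-1$. It is therefore nonincreasing, and summation by parts bounds the first sum by $3J$.

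For the second sum, the average of $\Delta_j$ over $B_j$ has mean $r_{j-1}-s_j$. Its average over $B_{j+1}$ has mean $r_{j-1}-r_j$. Applying (A.1) to both blocks and subtracting gives
$$r_j-s_j\le2\varepsilon\,\mathbb E\gamma_j+\frac{\mathbb ED(B_j)}{n_j}+\frac{\mathbb ED(B_{j+1})}{n_{j+1}}.$$
We also have $w_j\le\frac32n_{j+1}\le3n_j$, and (A.1) gives
$$\sum\nolimits_{B_{j+1}}\Delta_j^2\ge(1-\varepsilon)n_{j+1}\gamma_j-D(B_{j+1}).$$
So the $j$-th bracket in (A.6) is at most
$$(4\varepsilon-1)n_{j+1}\mathbb E\gamma_j+3\,\mathbb ED(B_j)+\tfrac52\,\mathbb ED(B_{j+1}).$$
The first term is nonpositive. By Lemma 2, the others sum to $O(\Lambda(T))$. Since $J\le\Lambda(T)$ and $f$ was arbitrary, part (a) follows.

*Part (b).* Now $\tilde\ell=\ell$, so $\sum_{S_{i-1}}\Delta_i\le1$ for $i\ge2$. Applying (A.1) first to $S_{i-1}$ and then to $B_j$ gives
$$\sum\nolimits_{B_j}\Delta_i\le2\varepsilon n_j\gamma_i+\frac{n_j}{t_{i-1}}\big(1+D(S_{i-1})\big)+D(B_j).$$
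For $j\ge3$, use this with $i=j$ and $i=j-1$. Together with (3.1) and (A.1), it gives
$$\sum\nolimits_{B_j}(\ell_{g_{j-2}\oplus g_{j-1}}-\ell_{g_j})\le\sum\nolimits_{B_j}\big(\Delta_j+\tfrac12\Delta_{j-1}-\Delta_{j-1}^2\big)\le2\varepsilon n_j\gamma_j-(1-2\varepsilon)n_j\gamma_{j-1}+E_j,$$
where
$$E_j=\frac{n_j}{t_{j-1}}\big(1+D(S_{j-1})\big)+\frac{n_j}{2t_{j-2}}\big(1+D(S_{j-2})\big)+\tfrac52D(B_j).$$

Sum over $j$. For $2\le j<J$, the coefficient of $\gamma_j$ is at most $(6\varepsilon-1)n_{j+1}<0$. The term in $\gamma_J$ is at most $1/4$, because $n_J=1$. The first two blocks contribute at most $3/4$. By (A.5),
$$\Re\le1+J+\sum_{j\ge3}E_j .$$

Both fractions in $E_j$ are at most 2. Hence $\sum_jE_j\le4J+\sum_A\omega_AD(A)$, for fixed sets $A$ and nonnegative weights of total $\omega\le7J$. If $J\le2$ the sum is empty and we are done. Subadditivity gives $(n/t)\Gamma(t)\le(1+n/t)\Gamma(n)$, so
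$$\sum_A\omega_A\Gamma(|A|)=O\Big(\sum_j\Gamma(n_j)\Big)=O(\Lambda(T)).$$
By Lemma 2 and convexity of the exponential,
$$\mathbb E\exp\Big(\sum_A\frac{\omega_A}{\omega}\Big[\frac{D(A)}{C_0}-\Gamma(|A|)\Big]\Big)\le1 .$$
Markov's inequality and $J=O(\ln T)$ complete the proof. ∎

The next lemma yields both Theorem 2(b) and Theorem 3.

**Lemma 3** Let $L\ge5000$ and $m,n\ge1$ be integers. Take $2Lm$ disjoint groups of $n$ independent examples, divided into two families of $Lm$ groups. Form a pool by fitting every union of $m$ groups from the same family. Apply Algorithm 2, with $A$ a fixed one of these unions.

Suppose that $\sum_{t\in G}H^2(P_t,Q)\le1/700$ for every group $G$. Then, with probability at least $1-\delta-2e^{-Lm/400}$, the output satisfies
$$Q\ell_{h\oplus h'}\le R(Q)+C\,\frac{\Gamma(mn)+m\ln L+\ln(1/\delta)}{mn}.$$

**Proof of Lemma 3**

We may assume $R(Q)<\infty$. Fix $f$ with $Q\tilde\ell_f\le R(Q)+1/(mn)$, and put $e(g)=Q\ell_g-Q\tilde\ell_f$. Let $D$ be the largest $D(B)$ over the training sets $B$, and put $\zeta=(m+1+D)/(mn)$.

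There are at most $2(eL)^m$ training sets. By Lemma 2 and a union bound, with probability at least $1-\delta$,
$$D\le C\big(\Gamma(mn)+m\ln L+\ln(1/\delta)\big).$$
It therefore suffices to show that $e(h\oplus h')\le7\zeta$, except with probability $2e^{-Lm/400}$.

*Step 1: every fit has a challenger.* Call a pool member $g'$ a *challenger* of $g$ if
$$e(g')\le\varepsilon Q(\ell_{g'}-\ell_g)^2+\zeta.\tag{A.7}$$
Fix one training set, condition on the data of its family, and let $g$ be its fit. If $e(g)\le0$, then $g$ is its own challenger. Otherwise, call a group $G$ of the other family *good* if
$$\sum\nolimits_G(\tilde\ell_f-\ell_g)<1-n\,e(g).$$

The function $\tilde\ell_f-\ell_g+1/4$ is nonnegative and has $Q$-mean at most $1/4$. By Feige's inequality, a group drawn from $Q^{\otimes n}$ is good with probability at least $1/13$. The actual groups are therefore good independently, each with probability at least $1/13-1/\sqrt{700}\ge1/26$. By the Chernoff bound, fewer than $m$ are good with probability at most $e^{-Lm/208}$.

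If $B$ is a union of $m$ good groups and $g'$ is its fit, then
$$\sum\nolimits_B(\ell_{g'}-\ell_g)\le1+\sum\nolimits_B(\tilde\ell_f-\ell_g)\le m+1-mn\,e(g).$$
Applying (A.1) to $B$ gives (A.7). So every fit has a challenger, except with probability at most $2(eL)^me^{-Lm/208}\le2e^{-Lm/400}$.

*Step 2: the selected pair is good.* For $g$ in the pool, put $\Delta_g=\ell_g-\ell_h$. By (A.1) on $A$, we have $Q\Delta_g^2\le2u(g)+2\zeta$. Consequently,
$$\max\big\{|v(g)-Q\Delta_g|,\ |u(g)-Q\Delta_g^2|\big\}\le\varepsilon Q\Delta_g^2+\zeta\le2\varepsilon u(g)+2\zeta.\tag{A.8}$$

Every $g$ in the pool also satisfies $v(g)\ge(u(g)-u(h'))/2$. If $u(g)\le u(h')$, this follows from $v(g)\ge0$. Otherwise, the choice of $h'$ forces $v(g)>u(g)/2$.

Let $g$ be a challenger of $h$. By (A.7) and (A.8),
$$e(h)=e(g)-Q\Delta_g\le4\varepsilon u(g)-v(g)+4\zeta\le\tfrac12u(h')+4\zeta .$$
Finally, (3.1), (A.8) and $v(h')\le u(h')/2$ give
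$$e(h\oplus h')\le e(h)+\tfrac12Q\Delta_{h'}-Q\Delta_{h'}^2\le\big(\tfrac12+\tfrac14-1+3\varepsilon\big)u(h')+7\zeta=7\zeta.\qquad∎$$

**Proof of Theorem 2**

*Part (a).* Let $A$ be the training set of $g$. Put $n=|A|$ and $\gamma=Q(\ell_g-\ell_{g'})^2$. By (A.1),
$$nQ(\ell_g-\ell_{g'})\le\sum\nolimits_A(\ell_g-\ell_{g'})+\varepsilon n\gamma+D(A).$$
The fit $g'$ is independent of the examples in $A$, so its terms cancel in expectation. Also, $\mathbb E\sum_A\ell_g\le nR(Q)+1$. Hence
$$\mathbb E\,Q\ell_g\le R(Q)+\varepsilon\,\mathbb E\gamma+\frac{1+C_0\Gamma(n)}{n}.$$
The same bound holds for $g'$. By (3.1), averaging the predictions gains $\mathbb E\gamma$, which absorbs $\varepsilon\,\mathbb E\gamma$.

*Part (b).* Take $L=5000$, $m=\lceil\ln(4/\delta)/12\rceil$ and $n=\lfloor T/(2Lm)\rfloor$. If $n=0$, one fit suffices because the loss is bounded. Otherwise $T/(4L)\le mn\le T$, and we apply Lemma 3 with $\delta/2$. We have $2e^{-Lm/400}\le\delta/2$. Since $\ln(eL)<12$, the number of fits is at most $2(eL)^m=O(1/\delta)$. ∎

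**Proof of Theorem 3**

For an interval $I$ of rounds, let $V(I)$ be the sum of $H(P_t,P_{t+1})$ over $t,t+1\in I$. Going from left to right, partition the rounds into maximal intervals satisfying $|I|\,V(I)^2\le1/700$. Let $S$ be their number.

For each interval except the last, put $V_+(I)=\sum_{t\in I}H(P_t,P_{t+1})$. Maximality gives $2|I|\,V_+(I)^2>1/700$. By Hölder's inequality,
$$S-1\le\sum_I(1400|I|)^{1/3}V_+(I)^{2/3}\le(1400T)^{1/3}V^{2/3}.\tag{A.9}$$

We compare the algorithm with a deterministic sequence of levels. In the first $2L$ rounds of each interval, use level 0. These rounds contribute at most $L/2$ to the dynamic regret.

In the $s$-th round $t$ of the interval, for $s\ge2L+1$, use level $k=\lfloor\log_2(s/(2L+1))\rfloor$. Its last $2L$ completed windows lie within the preceding $(2L+1)2^k-1\le s-1$ rounds, so they lie in $I$. Lemma 3 therefore applies with $Q=P_t$, $m=1$, $n=2^k$ and $\delta=1/T$. Its failure probability is at most $3/T$. Since $z_t$ is independent of the past, the expected loss of this level is at most
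$$R(P_t)+C\,\frac{\Gamma(2^k)+\ln T}{2^k}+\frac1T .$$
Level $k$ is used in this way for at most $(2L+1)2^k$ rounds per interval. The sequence of levels thus has dynamic regret $O\big(SL(\Lambda(T)+\ln^2T)\big)$, and it makes $q\le SN$ switches.

It remains to apply the fixed-share argument [25]. Consider the Markov chain on levels that starts uniformly and is redrawn uniformly with probability $1/T$ in each round. In the original units, exp-concavity shows that $\exp(-\eta\sum_t\ell(a_t,y_t))$ is at least the mean of $\exp(-\eta\cdot\text{path loss})$ under this chain. A path with $q$ switches has probability at least $e^{-1}(NT)^{-(q+1)}$.

The algorithm's loss therefore exceeds that of our path by at most
$$\eta^{-1}\big(1+(q+1)\ln(NT)\big)=O(\kappa S\ln^2T)$$
in the original units. Together with (A.9) and $L=O(\ln T)$, this proves the theorem. ∎

**Proof of Proposition 1**

For a fixed vector $\Delta$ and any $\alpha>0$, we have $\mathbb E\exp\big(2\alpha\sum_i(\sigma_i\Delta_i-\alpha\Delta_i^2)\big)\le1$. Thus any set of $K$ vectors satisfies
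$$\mathbb E\max_\Delta\sum_i(\sigma_i\Delta_i-\alpha\Delta_i^2)\le\frac{\ln K}{2\alpha}.\tag{A.10}$$
Taking $K=M^2$ proves (a).

For (b), the class $\mathcal D$ also has entropy $O(r^{-p})$. Let $\Delta_0$ be the nearest point to $\Delta$ in an $r$-net. Then $\sum\Delta^2\ge\frac12\sum\Delta_0^2-nr^2$. Apply (A.10) to the net and Dudley's entropy bound to the remainders $\Delta-\Delta_0$. For $0\le\rho\le r$, the expected supremum on $n$ points is
$$O\Big(r^{-p}+nr^2+n\rho+\sqrt n\int_\rho^rs^{-p/2}\,ds\Big).$$
Take $r=n^{-1/(2+p)}$, with $\rho=0$ for $p<2$ and $\rho=n^{-1/p}$ for $p>2$. The resulting bounds increase with $n$, so they also cover smaller samples.

For (c), round each loss down to a multiple of $1/n$. By monotonicity, the rounded vector is determined by the position of $\beta$ relative to at most $n^2$ hyperplanes. It therefore takes at most $(2n^2+1)^d$ values. Rounding changes the supremum by $O(1)$, and (A.10) applies. ∎

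**Proof of Proposition 2**

With fair coin labels, every sampling rule in Ex1 has the same expected loss as either model. The better model in hindsight improves on this by
$$\tfrac12\ln3\cdot\mathbb E|\sigma_1+\dots+\sigma_T|=\Omega(\sqrt T).$$
Conditioning on the unordered sample gives a fixed list with this regret.

For the drift bounds, put $n=\lceil(T/V_0)^{2/3}\rceil$ and $\mu=1/(8\sqrt n)$. Cut time into segments of length $n$, the last possibly shorter. In each segment, use Bernoulli labels with mean $1/2\pm\mu$, choosing the signs independently and uniformly.

The two laws have $H^2=2(1-\sqrt{1-4\mu^2})\le8\mu^2$. Hence $V\le3\mu T/n\le V_0$, and their $n$-fold products are within total variation $1/\sqrt8<1/2$. In every round, with probability at least $1/4$, the prediction therefore fails to lie strictly on the same side of $1/2$ as the true mean.

For a sampling rule in Ex1, this event costs $2\mu\ln3$. For $F=[1/4,3/4]$, it costs any learner at least $2\mu^2$, by Pinsker's inequality. In both cases the excess risk is never negative. Averaged over the signs, the dynamic regrets are thus $\Omega(T\mu)=\Omega(T^{2/3}V_0^{1/3})$ and $\Omega(T\mu^2)=\Omega(T^{1/3}V_0^{2/3})$. Some choice of signs attains each bound. ∎
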